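# Pseudo-polynomial lower bounds on linear programs for 0-1 knapsack polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** For a 0-1 knapsack polytope with $n$ items and capacity $b$, dynamic programming yields one linear program with $O(nb)$ inequalities that describes the polytope, and another that solves its separation problem. We prove unconditional lower bounds on all such linear programs, whatever auxiliary variables they use. First, for every $\eta>0$, there are polytopes with $n\le b^{\eta}$ that need $b^{1-\eta}$ inequalities, so the exponent of $b$ is optimal. Second, let the weights be drawn uniformly from $\{1,\dots,R\}$, with $R$ superpolynomial in $n$, and let the capacity be a fraction of the total weight bounded away from 0 and 1. With high probability, the number of inequalities needed is then superpolynomial. It is at least $b^{1/2-\eta}$ if $\log R=n^{o(1)}$, and at least $\exp(n^{1/3-\eta})$ if $\log R\ge n^{1/3}$. The bounds also hold for relaxations that close just a fraction $1/n$ of the integrality gap for every profit vector.

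**Keywords** Integer programming · Knapsack problems · Separation · Extended formulations

**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

Given positive integer *weights* $a_1,\dots,a_n$ and a positive integer *capacity* $b$, the *0-1 knapsack polytope* is

$$KP(a,b)=\operatorname{conv}\{x\in\{0,1\}^n: a^Tx\le b\}.$$

Its *separation problem* asks for a valid inequality that cuts off a given point, if there is one.

Kaparis and Letchford [16] studied this problem both for the polytope itself and for the main known classes of inequalities. On random instances with dense constraints, general facets closed much more of the integrality gap than any of those classes, but they were also much more expensive to find. One would therefore like a compact description of the polytope, or at least of a relaxation that keeps a good share of its strength.

We measure compactness as follows. The *size* of a polyhedron is the least $s$ for which it is an affine image of a polyhedron defined by $s$ inequalities and any number of equations. (This is also called its *extension complexity*.) For a profit vector $c$, let $z_{IP}(c)$ be the maximum of $c^Tx$ over $KP(a,b)$, and let $z_{LP}(c)$ be the maximum over $\{x\in[0,1]^n:a^Tx\le b\}$. For $0<\gamma\le1$, a *$\gamma$-relaxation* is a polyhedron $Q\supseteq KP(a,b)$ such that

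$$\max_{x\in Q}c^Tx\le(1-\gamma)\,z_{LP}(c)+\gamma\, z_{IP}(c)\qquad(c\in\mathbb Z^n_+).$$

In other words, $Q$ always closes at least a fraction $\gamma$ of the gap. The polytope itself is a $\gamma$-relaxation for every $\gamma$, and its size is $O(nb)$.

We show that the exponent of $b$ in this bound cannot be lowered in the worst case, even for $(1/n)$-relaxations. We also show that large size is the rule for random weights from a superpolynomial range. The paper is organised as follows:

- Sect. 2 reviews the literature.
- In Sect. 3, we generalise the weight inequalities, and use them to reduce our question to one about non-negative rank.
- In Sect. 4, we prove a general lower bound on non-negative rank.
- In Sect. 5, we construct, for each $\eta>0$, polytopes with $n\le b^\eta$ whose $(1/n)$-relaxations all have size at least $b^{1-\eta}$ (Theorem 2).
- In Sect. 6, we treat weights that are uniform on $\{1,\dots,R\}$, with $R$ superpolynomial and the ratio of capacity to total weight bounded away from 0 and 1 (Theorem 3). With high probability, the size is at least $b^{1/2-\eta}$ if $\log R=n^{o(1)}$, and at least $\exp(n^{1/3-\eta})$ if $\log R\ge n^{1/3}$.
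- In Sect. 7, we transfer the bounds to linear programs for separation.
- Sect. 8 discusses limitations and open questions.

We write $N=\{1,\dots,n\}$ and $a(X)=\sum_{j\in X}a_j$. Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

## 2 Literature review

### 2.1 Inequalities and separation

The best-known valid inequalities are the lifted cover inequalities of Balas [5] and Wolsey [26] and the weight inequalities of Weismantel [25]. Pseudo-polynomial exact separation algorithms for extended cover and weight inequalities are given in [16]. Del Pia et al. [12] later showed that both separation problems are NP-hard.

The standard dynamic program is a path problem in an acyclic network with $O(nb)$ arcs, and the corresponding flow polytope projects onto $KP(a,b)$ (see Martin et al. [21]). Boyd [8] gave a network flow formulation of pseudo-polynomial size for exact separation. Boccia [7] used a linear program (LP) with exponentially many constraints, solved by row generation, and his method was improved in [16].

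### 2.2 Lower bounds on size

Pokutta and Van Vyve [22] and Avis and Tiwary [4] showed that knapsack polytopes can have superpolynomial size, the bound in [22] being $2^{\Omega(\sqrt n)}$. Stronger bounds follow from the work of Göös et al. [13] on stable sets; see Schade et al. [24]. A recent preprint [28], based on bounded independence, reaches $2^{\Omega(n)}$, and hence some positive power of $b$.

As functions of $n$, these bounds are stronger than ours. However, they all rely on encoding a hard polytope in the digits of specially chosen weights. To our knowledge, no superpolynomial bound was known for random weights, and the optimal exponent of $b$ was not known in the worst case. The counting argument of Rothvoss [23] does not help, because a knapsack polytope is specified by only $O(n\log b)$ bits.

For algorithms, Abboud et al. [1] excluded running time $b^{1-\eta}2^{o(n)}$ for subset sum, assuming the Strong Exponential Time Hypothesis. Theorem 2 is an unconditional analogue for LPs, with a polynomial factor in $n$.

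### 2.3 Techniques

The link between size and non-negative rank is due to Yannakakis [27], and was extended to relaxations by Braun et al. [9]. Matrices of the kind that we use were studied by Hrubeš [15].

We test a factorisation against a likelihood ratio truncated to low degree. This is the *pseudo-calibration* idea of Barak et al. [6]. Brown-Cohen and Raghavendra [10] applied it to LPs for random constraint satisfaction problems, and theirs is the closest earlier method. We also split a measure into a small remainder and pieces that are well spread outside a fixed core, as in [14,17,18]; see also [3]. Cavalar et al. [11] compare spread families with random sets in a similar way, to bound the size of monotone circuits.

What we add is a rank bound that needs only upper bounds on the probabilities of containing sets of limited size. It requires no product structure, so it applies to the solutions of a random knapsack constraint. It is also accurate enough to give the optimal worst-case exponent.

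## 3 On a generalisation of the weight inequalities

In this section, we introduce the inequalities that small relaxations will be unable to imply.

### 3.1 The inequalities

Fix disjoint sets $T,E\subseteq N$ and a positive integer $\lambda\le\min_j a_j$. For $X\subseteq E$, let

$$\operatorname{res}(X)=b-a(T)-a(X).$$

**Definition 1** A set $L\subseteq E$ is *free* if no $X\subseteq L$ satisfies $0\le\operatorname{res}(X)<\lambda$.

**Lemma 1** *If $L$ is free, then the following inequality is valid for $KP(a,b)$:*

$$\pi_L(x):=\frac{b-a^Tx}{\lambda}+\sum_{j\in T}(1-x_j)+\sum_{j\notin T\cup L}x_j\ \ge\ 1. \tag{1}$$

*Proof* At a feasible 0-1 point, all three terms are non-negative and the two sums are integers. If both sums vanish, the point is the incidence vector of $T\cup X$ for some $X\subseteq L$. The first term is then $\operatorname{res}(X)/\lambda\ge1$. □

When $T=\emptyset$ and $a(L)=b-\lambda$, inequality (1) is a weight inequality. In our applications, $L$ will typically be far too heavy to fit in the remaining capacity.

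### 3.2 From relaxations to matrices

The *non-negative rank* $\operatorname{rk}_+M$ of a non-negative matrix $M$ is the least number of non-negative rank-one matrices that sum to $M$. Given families $V$ and $\mathcal L$ of subsets of $E$, let $M_\varepsilon$ be the matrix with entries

$$M_\varepsilon(y,L)=|y\setminus L|-\varepsilon\qquad(y\in V,\ L\in\mathcal L).$$

**Proposition 1** *Suppose that every $L\in\mathcal L$ is free, and that $0\le\operatorname{res}(y)\le\gamma\lambda/2$ for every $y\in V$. Then every $\gamma$-relaxation has size at least $\operatorname{rk}_+M_{\gamma/2}-2$.*

*Proof* Let $Q$ be a $\gamma$-relaxation of size $s$, and let $L\in\mathcal L$. Up to an additive constant, $-\lambda\pi_L(x)$ equals $c^Tx$, where $c_j$ is $a_j+\lambda$ on $T$, $a_j$ on $L$, and $a_j-\lambda$ elsewhere. Thus $c\in\mathbb Z^n_+$. The function $\pi_L$ is at least 0 on the LP relaxation and at least 1 on $KP(a,b)$. It is therefore at least $\gamma$ on $Q$.

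By Farkas' lemma, on the polyhedron that projects onto $Q$, the function $\pi_L-\gamma$ is a non-negative combination of the $s$ slacks and the constant 1. For $y\in V$, the incidence vector $x^y$ of $T\cup y$ lies in $Q$. Evaluating at a fixed preimage of each $x^y$ shows that the matrix $(\pi_L(x^y)-\gamma)$ has non-negative rank at most $s+1$. Finally,

$$|y\setminus L|-\frac\gamma2=\big(\pi_L(x^y)-\gamma\big)+\Big(\frac\gamma2-\frac{\operatorname{res}(y)}\lambda\Big),$$

and the last term is non-negative and independent of $L$. □

## 4 On non-negative rank

In this section, we bound $\operatorname{rk}_+M_\varepsilon$ from below. Roughly speaking, the rank is large if a random set rarely contains a member of $V$, even though no set of moderate size lies in many members of $V$.

### 4.1 The setting

Let $|E|=m\ge50$, let $1\le t<d\le k\le m$ be integers, and let $z\ge9$ and $0<\delta<1$. Put

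$$\theta=\frac1{16k^2z^2\log m},\qquad \rho=\theta\delta. \tag{2}$$

Let $L$ be a random subset of $E$ that contains each element independently with probability $\delta$. For a non-negative function $\nu$ on the subsets of $E$, write

$$\nu[S]=\sum_{y\supseteq S}\nu(y).$$

In particular, $\nu[\emptyset]$ is the total mass of $\nu$.

Let $\mu$ be a probability distribution whose support $V$ consists of $k$-subsets of $E$. Let $\mathcal L$ be a family of subsets of $E$, none of which contains a member of $V$. We assume that, for some $1\le K\le m^k$ and $\Delta\ge1$:

- (A) $\mu[S]\le K\rho^{|S|}$ whenever $|S|<t$;
- (B) $\mu[S]\le\rho^{|S|}/\Delta$ whenever $t\le|S|\le t+d$;
- (C) $\Pr(L\notin\mathcal L)\le1/(50K)$.

Let $\chi_j=1/\delta-1$ if $j\in L$ and $\chi_j=-1$ otherwise, and put $\chi_S=\prod_{j\in S}\chi_j$. The $\chi_j$ are independent, and

$$\mathbb E\chi_j=0,\qquad \mathbb E|\chi_j|\le2,\qquad \mathbb E|\chi_j|^i\le\delta^{1-i}\quad(i\ge2). \tag{3}$$

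In particular, the $\chi_S$ are orthogonal, with $\mathbb E\chi_S^2\le\delta^{-|S|}$.

### 4.2 A decomposition

**Definition 2** A non-zero, non-negative function $\nu$ on $V$ is a *piece* with *core* $I$ if $|I|<t$, every set in the support of $\nu$ contains $I$, and

$$\nu[I\cup S]\le\rho^{|S|}\,\nu[\emptyset]\qquad(S\subseteq E\setminus I,\ |S|\le d).$$

**Lemma 2** *Any function $\nu$ with $0\le\nu\le\mu$ is the sum of at most $m^k$ pieces and a non-negative remainder of total mass at most $1/\Delta$.*

*Proof* Suppose that $\nu[\emptyset]>1/\Delta$. Among the sets of size at most $t+d$, choose $I$ to maximise $\nu[I]/\rho^{|I|}$. The maximum is at least $\nu[\emptyset]$, so (B) forces $|I|<t$.

For $S\subseteq E\setminus I$ with $|S|\le d$, maximality gives $\nu[I\cup S]\le\rho^{|S|}\nu[I]$. Hence the restriction of $\nu$ to the sets containing $I$ is a piece. Subtract it and repeat. Each step removes at least one set from the support. □

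### 4.3 A moment bound

**Lemma 3** *Let $l\ge1$, and let $\nu$ be a probability distribution on subsets of $E$ of size at most $k$, with $\nu[S]\le\rho^{|S|}$ whenever $|S|\le l$. Then $Y_l=\sum_{|S|=l}\nu[S]\chi_S$ satisfies*

$$\Pr\big(|Y_l|>8z^{-l}\big)\le m^{-6k}.$$

*Proof* Let $r=2\lceil3k\log m\rceil$. Since $r\le8k\log m$, we have $2rkz^2\theta\le1$. Draw $y_1,\dots,y_r$ independently from $\nu$. Then

$$\mathbb E\,Y_l^r=\mathbb E_{y_1,\dots,y_r}\sum_{(S_1,\dots,S_r)}\mathbb E_L\,\chi_{S_1}\cdots\chi_{S_r},$$

where $S_i$ ranges over the $l$-subsets of $y_i$. By (3), a tuple contributes nothing unless each element of its union lies in at least two of the $S_i$.

Fix an ordering of $E$. The *pattern* of such a tuple is a set of triples $(i,p,\Gamma)$, one for each element $j$ of the union. Here $i$ is the first index with $j\in S_i$, $p$ is the position of $j$ in $y_i$, and $\Gamma$ is the non-empty set of later indices $i'$ with $j\in S_{i'}$. Given $y_1,\dots,y_r$, the pattern determines the tuple. Moreover $\sum(|\Gamma|+1)=rl$, and by (3) the tuple contributes at most $\delta^{-\sum|\Gamma|}$.

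Now fix a pattern. For it to occur, each $y_{i'}$ must contain the elements named by the triples with $i'\in\Gamma$. These elements are determined by $y_1,\dots,y_{i'-1}$, they must be distinct, and there are at most $l$ of them. Exposing the sets in order, we see that the pattern occurs with probability at most $\rho^{\sum|\Gamma|}$. Its expected contribution is therefore at most

$$\theta^{\sum|\Gamma|}=z^{-rl}\prod z(z\theta)^{|\Gamma|},$$

where the product is over its triples.

There are at most $rk$ choices for $(i,p)$, and $rz\theta\le1$. Summing over all sets of triples gives

$$\mathbb E\,Y_l^r\le z^{-rl}\exp\Big(rkz\big((1+z\theta)^r-1\big)\Big)\le z^{-rl}\exp(2r^2kz^2\theta)\le z^{-rl}\exp(r).$$

Since $r$ is even and $8>\exp(2)$, Markov's inequality bounds the required probability by $\exp(-r)\le m^{-6k}$. □

### 4.4 The lower bound

For $y\in V$, define

$$D_L(y)=\sum_{S\subseteq y,\ |S|\le d}\chi_S,\qquad W_L(y)=\prod_{j\in y}(1+|\chi_j|).$$

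Note that $|D_L(y)|\le W_L(y)$ and $\mathbb E\,W_L(y)\le3^k$.

Without the restriction $|S|\le d$, the sum $D_L(y)$ would vanish unless $y\subseteq L$. The signed measure $\mu D_L$ thus imitates a distribution on members of $V$ inside $L$, although there are none when $L\in\mathcal L$. The next proof shows that a short factorisation cannot detect the difference.

**Theorem 1** *In the setting of Subsect. 4.1, if $8m3^kz^{t-d}\le\varepsilon\le1$, then*

$$\operatorname{rk}_+M_\varepsilon\ge\frac{\varepsilon\Delta}{4k3^k}.$$

*Proof* Let $s=\operatorname{rk}_+M_\varepsilon$, so that $s\le|V|\le m^k$. Write

$$|y\setminus L|-\varepsilon=\sum_{i=1}^sf_i(L)g_i(y)\qquad(y\in V,\ L\in\mathcal L), \tag{4}$$

with $f_i,g_i\ge0$. We may scale so that $\max_y g_i(y)=1$, and then $f_i\le k$.

Apply Lemma 2 to each function $\mu g_i$. For each resulting piece $\nu$, with core $I$, consider the distribution of $y\setminus I$ when $y$ is drawn from $\nu/\nu[\emptyset]$. Lemma 3 applies to this distribution for $l=1,\dots,d$, and defines variables $Y_1,\dots,Y_d$. Put $Y_0=1$.

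Let $G$ be the event that $L\in\mathcal L$ and that $|Y_l|\le8z^{-l}$ for all pieces and all $1\le l\le d$. Then

$$\Pr(\text{not }G)\le\frac1{50K}+k\,m^{2k}m^{-6k}\le\frac1{25K}.$$

Since $z\ge9$, on $G$ every piece satisfies

$$\sum_{l_0<l\le d}|Y_l|\le z^{-l_0}\qquad(l_0=0,\dots,d). \tag{5}$$

We will bound the following quantity from both sides:

$$\Psi=\mathbb E\Big[\mathbf 1_G\sum_{y\in V}\mu(y)D_L(y)\big(|y\setminus L|-\varepsilon\big)\Big].$$

*Upper bound.* Let $\Phi=\sum_y\mu(y)D_L(y)=\sum_{|S|\le d}\mu[S]\chi_S$. Then $\mathbb E\Phi=1$. By orthogonality, (A) and (B),

$$\mathbb E\Phi^2\le K\sum_S\mu[S]\theta^{|S|}=K(1+\theta)^k\le2K.$$

The Cauchy–Schwarz inequality now gives $\mathbb E[\mathbf 1_G\Phi]\ge1-\sqrt{2/25}>1/2$.

If $j\in y\setminus L$, then $\chi_j=-1$, and the terms for $S$ and $S\cup\{j\}$ in $D_L(y)$ cancel. Only the terms with $j\notin S$ and $|S|=d$ remain. Hence

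$$\sum_y\mu(y)D_L(y)\,|y\setminus L|=\sum_{j\in E\setminus L}Z_j,\qquad\text{where }\ Z_j=\sum_{|S|=d,\ j\notin S}\mu[S\cup\{j\}]\,\chi_S.$$

By orthogonality and (B),

$$\mathbb EZ_j^2\le\sum_{|S|=d}\mu[S]^2\delta^{-d}\le\binom kd\theta^d\le z^{-2d}.$$

So $\mathbb E|Z_j|\le z^{-d}$, and

$$\Psi\le mz^{-d}-\varepsilon/2. \tag{6}$$

*Lower bound.* For a piece $\nu$ with core $I$, splitting each $S$ into its parts inside and outside $I$ gives

$$\sum_y\nu(y)D_L(y)=\nu[\emptyset]\sum_{l=0}^dY_l\sum_{J\subseteq I,\ |J|\le d-l}\chi_J.$$

Suppose that $G$ holds. For $l\le d-|I|$, the inner sum equals $\prod_{j\in I}(1+\chi_j)$, which is non-negative. The corresponding $Y_l$ have a non-negative sum, by (5) with $l_0=0$. For larger $l$, the inner sum has absolute value at most $W_L(y)$ for every $y$ in the support of $\nu$. Using (5) with $l_0=d-|I|>d-t$, we obtain

$$\sum_y\nu(y)D_L(y)\ge-z^{t-d}\sum_y\nu(y)W_L(y).$$

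Now substitute (4) into $\Psi$. The pieces together contribute at least

$$-z^{t-d}\,\mathbb E\Big[\mathbf 1_G\sum_y\mu(y)W_L(y)\sum_if_i(L)g_i(y)\Big]\ge-k3^kz^{t-d},$$

because the innermost sum is at most $k$. Each of the $s$ remainders contributes at least $-k3^k/\Delta$. Thus

$$\Psi\ge-k3^kz^{t-d}-sk3^k/\Delta. \tag{7}$$

Both $mz^{-d}$ and $k3^kz^{t-d}$ are at most $\varepsilon/8$. Comparing (6) and (7) gives $sk3^k/\Delta\ge\varepsilon/4$. □

## 5 On worst-case weights

In this section, we construct knapsacks whose exact fillings correspond to cliques in a hypergraph, and apply Theorem 1 to them. The use of convexity to enforce consistency with few digits is familiar from reductions to subset sum [1,2].

### 5.1 The construction

Fix integers $2\le w<h$, put $k=\binom hw$, and let $q$ be a large integer. Call the $w$-subsets of $\{1,\dots,h\}$ *edges*. There is one item for each pair $(e,\varphi)$, where $e$ is an edge and $\varphi:e\to\{1,\dots,q\}$. Thus $n=kq^w$.

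Each map $\psi:\{1,\dots,h\}\to\{1,\dots,q\}$ defines a set of $k$ items,

$$y(\psi)=\{(e,\psi|_e): e\text{ an edge}\}.$$

**Lemma 4** *For fixed $h$ and $w$, there are a capacity $b=\Theta(q^{h+2})$ and positive integer weights $a_j\le b$ such that the sets of weight exactly $b$ are the sets $y(\psi)$.*

*Proof* For each $i\le h$, choose an edge $e_i$ containing $i$. Put $\omega_{e,i}=1$ for the other edges $e$ containing $i$, and choose $\omega_{e_i,i}$ so that $\sum_{e\ni i}\omega_{e,i}=0$. Consider the following $k+h+1$ linear equations on a set $X$ of items:

(i) for each edge $e$, the set $X$ has exactly one item of the form $(e,\varphi)$;

(ii) for each $i$, $\ \sum_{(e,\varphi)\in X:\,i\in e}\omega_{e,i}\varphi(i)=0$;

(iii) $\sum_i\sum_{(e,\varphi)\in X:\,i\in e}\omega_{e,i}\varphi(i)^2=0$.

Each $y(\psi)$ satisfies them. Conversely, let $X=\{(e,\varphi_e)\}$ be a solution, and put $\psi(i)=\varphi_{e_i}(i)$. Then

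$$\sum_i\sum_{e\ni i}\big(\varphi_e(i)-\psi(i)\big)^2=\sum_i\sum_{e\ni i}\omega_{e,i}\big(\varphi_e(i)-\psi(i)\big)^2=0,$$

as one sees by expanding the square and using (ii) and (iii). Hence $X=y(\psi)$.

The coefficients of the $l$th equation have absolute value at most $C_l$, where $C_l$ is $1$, $kq$ or $wkq^2$ according to its type. Put $B_l=kC_l+2$ and $\Pi=\prod_lB_l=\Theta(q^{h+2})$. Multiply the $l$th equation by $\prod_{l'<l}B_{l'}$ and add. This gives a single equation $\sum_{j\in X}v_j=v_0$, with $|v_j|<\Pi$ and $0\le v_0<\Pi$.

If $|X|=k$, the two sides of the $l$th equation differ by less than $B_l$. Considering the first violated equation modulo $B_l$ shows that the single equation is then equivalent to the system.

Finally, set $a_j=(k+3)\Pi+v_j$ and $b=k(k+3)\Pi+v_0$. Any $k+1$ items weigh more than $(k+1)(k+2)\Pi>b$, and any $k-1$ items weigh less than $(k-1)(k+4)\Pi<b$. So $a(X)=b$ holds exactly when $|X|=k$ and $X$ satisfies the system. □

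### 5.2 The optimal exponent

**Theorem 2** *For every $\eta>0$, there is an infinite family of 0-1 knapsack polytopes, with $n\le b^\eta$ and $b$ polynomially bounded in $n$, for which every $(1/n)$-relaxation has size at least $b^{1-\eta}$.*

*Proof* Choose $0<\sigma\le\min\{1/100,\eta/23\}$. Then choose $w\ge2$ with $\sigma^{1/w}\ge1-\sigma$, and $h$ with $\sigma h\ge3w$. Take the knapsack of Lemma 4, with $q\to\infty$. Then $b$ is polynomially bounded in $n$, and $n\le b^\sigma$ for large $q$.

Let $E=N$, $T=\emptyset$ and $\lambda=1$. Let $\mu$ be uniform on the family $V$ of sets $y(\psi)$, and let $\mathcal L$ consist of the sets that contain no member of $V$. By Lemma 4, Proposition 1 applies. We use Theorem 1 with

$$m=n,\quad t=\lceil\sigma k\rceil,\quad d=2t,\quad z=q^{h/k},\quad\delta=q^{-2h/k},\quad K=1,\quad\varepsilon=\frac1{2n}.$$

Since $\sigma k\ge\sigma h\ge3$, we have $t+d\le4\sigma k$. For large $q$, (2) gives $\rho\ge q^{-5h/k}$.

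Let $S$ be a set with $\mu[S]>0$, and write $|S|=xk$. Its items have distinct edges. If these edges cover $v$ points, then $\mu[S]=q^{-v}$ and $xk\le\binom vw\le(v/h)^wk$. Hence

$$\mu[S]/\rho^{|S|}\le q^{-h(x^{1/w}-5x)}.$$

For $x\le4\sigma\le1/25$, we have $x^{1/w}\ge\sqrt x\ge5x$, which gives (A). For $\sigma\le x\le4\sigma$, we have $x^{1/w}-5x\ge1-21\sigma$, which gives (B) with $\Delta=q^{(1-21\sigma)h}$. Condition (C) holds because $\Pr(L\notin\mathcal L)\le q^h\delta^k=q^{-h}$. The condition on $\varepsilon$ holds because $z^{d-t}\ge q^{\sigma h}\ge q^{3w}$, whereas $n=kq^w$.

Every $(1/n)$-relaxation therefore has size at least

$$\frac{\Delta}{8nk3^k}-2=\Omega\big(q^{(1-22\sigma)h}\big).$$

Since $b=O(q^{(1+\sigma)h})$, this exceeds $b^{1-23\sigma}$ for large $q$. □

In particular, there are no constants $C$ and $\eta>0$ for which all 0-1 knapsack polytopes have size $O(n^Cb^{1-\eta})$.

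## 6 On random weights

In this section, the weights are independent and uniform on $\{1,\dots,R\}$, where $\log R/\log n\to\infty$. We generate them as $a_j=\lceil Ru_j\rceil$, with the $u_j$ independent and uniform on $(0,1]$. We first find a well-spread family of sets of nearly equal weight, and then use other items to fill the rest of the knapsack.

### 6.1 Parameters

Fix $0<\alpha<1/3$ and $0<\beta<1/2$, and put

$$B=\min\{R,\exp(n^\alpha)\},\qquad\xi=\sqrt{2\alpha(1-\alpha)}.$$

Then $2\alpha<\xi<1-\alpha$. Let $\sigma>0$ be a constant small enough that

$$\xi>2\alpha+3\sigma\qquad\text{and}\qquad\zeta:=\frac{\xi}{(1-3\sigma)(1-\alpha)}<1-2\sigma.$$

Define

$$m=\Big\lfloor\frac{\sigma\beta n}{16}\Big\rfloor,\qquad k=\Big\lfloor\frac{(1-3\sigma)\log B}{\xi\log n}\Big\rfloor,\qquad p=\frac km,\qquad\delta=n^\xi p,\qquad K=8n^2k2^k.$$

Note that $k\to\infty$, and that $n$, $\exp(k)$ and $K$ are all $B^{o(1)}$. For large $n$, we also have

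$$k\le n^\alpha,\qquad p\le n^{\alpha-1},\qquad \delta<1,\qquad K\le m^k,\qquad Bp^{\zeta(k+1)}\le1. \tag{8}$$

The last inequality follows from $\log B\le\zeta(k+1)(1-\alpha)\log n$.

Partition $N$ into fixed sets $N_1,N_2,N_3$, with $|N_1|=|N_2|=\lfloor\beta n/8\rfloor$. W.h.p., at least $m$ items of $N_1$ have $u_j>1-\sigma$. Let $E$ consist of the first $m$ of them. Conditional on $E$, the $u_j$ with $j\in E$ are independent and uniform on $(1-\sigma,1]$. Hence, for distinct $X,X'\subseteq E$ and any $\tau>0$,

$$\Pr\big(|u(X)-u(X')|\le\tau\big)\le2\tau/\sigma. \tag{9}$$

### 6.2 A spread family of nearly equal weights

Choose a $k$-subset $y_0$ of $E$ uniformly at random. Let $\mathcal L$ be the family of sets $L\subseteq E$ that have no subset $X$ with $|u(X)-u(y_0)|\le n^3/B$.

**Lemma 5** *W.h.p., there is a probability distribution $\mu$ on the $k$-subsets $y$ of $E$ with $|u(y)-u(y_0)|\le1/B$ such that*

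$$\mu[S]\le Kp^{|S|}\qquad\text{whenever }|S|\le k-\zeta(k+1).$$

*Proof* Cut the real line into intervals of length $1/B$. Put two $k$-subsets in the same *class* if their $u$-weights lie in the same interval. There are at most $2kB$ classes. So, with probability at least $1-1/n$, the class $V_0$ of $y_0$ has at least $\binom mk/(2nkB)$ members.

Call a $k$-subset $y$ *regular* if, for every $S\subseteq y$, at most $n2^k\binom mkp^{|S|}/B$ other members of its class contain $S$. At most $\binom mkp^{|S|}$ of the $k$-subsets contain $S$. By (9), Markov's inequality and a union bound over $S$, a given $y$ is irregular with probability at most $2/(\sigma n)$.

Given the weights and $V_0$, the set $y_0$ is uniform in $V_0$. The expected proportion of irregular sets in $V_0$ is therefore at most $2/(\sigma n)$. So w.h.p. at least half of the members of $V_0$ are regular. Let $\mu$ be uniform on these members.

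If $\mu[S]>0$, then $S$ lies in a regular member of $V_0$. Using $\binom mk\ge p^{-k}$, we get

$$\mu[S]\le\frac{4nkB}{\binom mk}\Big(1+\frac{n2^k\binom mkp^{|S|}}B\Big)\le4nk\big(Bp^k+n2^kp^{|S|}\big).$$

For $|S|\le k-\zeta(k+1)$, (8) gives $Bp^k\le p^{|S|}$, and the result follows. □

**Lemma 6** *W.h.p., the family $\mathcal L$ satisfies (C).*

*Proof* A set $X\subseteq E$ with $|u(X)-u(y_0)|\le n^3/B$ has at most $k'=(k+1)/(1-\sigma)$ elements. We treat $X=y_0$ separately and apply (9) to the other sets. Since $m\delta=n^\xi k$, the expectation of $\Pr_L(L\notin\mathcal L)$ over the weights and $y_0$ is at most

$$\delta^k+\frac{2n^3}{\sigma B}\sum_{i\le k'}\frac{(n^\xi k)^i}{i!}\ \le\ \delta^k+\frac{2n^3}{\sigma B}\,n^{\xi k'}\exp(k).$$

The first term is at most $n^{-(1-\alpha-\xi)k}=B^{-\Omega(1)}$. The second is at most $B^{-2\sigma+o(1)}$, because $(1-3\sigma)/(1-\sigma)\le1-2\sigma$. As $K=B^{o(1)}$, Markov's inequality completes the proof. □

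### 6.3 Filling the rest of the knapsack

We use the following theorem of Lueker [19]. There is an absolute constant $C$ such that, for $0<\tau<1$, the following holds with probability at least $1-\tau$: given at least $C\log(2/\tau)$ independent variables uniform on $[-1,1]$, every number in $[-1/2,1/2]$ is within $\tau$ of one of their subset sums.

**Lemma 7** *W.h.p., every number $v$ with $\beta n/4\le v\le u(N)-\beta n/4$ is within $1/B$ of $u(T)$ for some $T\subseteq N_2\cup N_3$.*

*Proof* Give the $u_j$ with $j\in N_2$ independent random signs, and let $F$ be the set of items that receive a minus sign. The signed sum over $S\subseteq N_2$ equals $u(S\triangle F)-u(F)$. Since $\log B\le n^\alpha$, Lueker's theorem shows that w.h.p. every number within $1/2$ of $u(F)$ is within $1/B$ of the $u$-weight of a subset of $N_2$.

Now $0\le v-u(F)\le u(N_3)$. The partial sums over $N_3$ increase in steps of at most 1, so one of them is within $1/2$ of $v-u(F)$. Complete it with a suitable subset of $N_2$. □

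### 6.4 The lower bound

For $0<\alpha<1/3$, let

$$\kappa(\alpha)=\frac12\left(1-\sqrt{\frac{2\alpha}{1-\alpha}}\right)^2.$$

This is positive, and it tends to $1/2$ as $\alpha\to0$.

**Theorem 3** *Fix $0<\alpha<1/3$, $0<\beta<1/2$ and $0<\kappa<\kappa(\alpha)$. Let the weights be independent and uniform on $\{1,\dots,R\}$, where $\log R/\log n\to\infty$. Then w.h.p., for all integers $b$ with $\beta a(N)\le b\le(1-\beta)a(N)$, every $(1/n)$-relaxation of $KP(a,b)$ has size at least*

$$\min\{R,\exp(n^\alpha)\}^{\kappa}.$$

*Proof* W.h.p., the conclusions of Lemmas 5–7 hold, $u(N)\ge n/3$, and $\min_ju_j\ge n^{-2}$. None of these events involves $b$. Assume that they hold and that $n$ is large, and let $V$ be the support of $\mu$.

Given $b$, put $v=b/R-u(y_0)-(n+2)/B$. We have $\beta u(N)\le b/R\le(1-\beta)(u(N)+1)$ and $u(y_0)\le k=o(n)$, so $v$ lies in the range of Lemma 7. Let $T$ be the resulting set. For any set of items, its $a$-weight divided by $R$ exceeds its $u$-weight by between 0 and $n/B$. Therefore

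$$\frac1B\le\frac{\operatorname{res}(X)}R-\big(u(y_0)-u(X)\big)\le\frac{n+3}B\qquad(X\subseteq E). \tag{10}$$

Put $\lambda=\lceil4n^2R/B\rceil$. Then $\lambda\le5n^2R/B\le\min_ja_j$. By (10), each $y\in V$ satisfies

$$0\le\operatorname{res}(y)\le(n+4)R/B\le\lambda/(2n).$$

Also by (10), if $0\le\operatorname{res}(X)<\lambda$, then $|u(X)-u(y_0)|\le n^3/B$. So every member of $\mathcal L$ is free, and Proposition 1 applies with $\gamma=1/n$.

We now use Theorem 1 with

$$t=\big\lfloor(1-\zeta-2\sigma)k/2\big\rfloor,\qquad d=t+\lceil\sigma k\rceil,\qquad z=n^\sigma,\qquad\varepsilon=\frac1{2n}.$$

Since $k\to\infty$, we have $t\ge1$ and $t+d\le k-\zeta(k+1)$. The condition on $\varepsilon$ holds because $z^{d-t}\ge n^{\sigma^2k}$. By (2) and (8),

$$\rho/p=\theta n^\xi\ge n^{\xi-2\alpha-3\sigma}>1.$$

Lemma 5 therefore gives (A), and it gives (B) with $\Delta=n^{(\xi-2\alpha-3\sigma)t}/K$. Lemma 6 gives (C).

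Every $(1/n)$-relaxation thus has size at least $\Delta/(8nk3^k)-2$. Here $8nk3^k=B^{o(1)}$, and

$$\frac{\log\Delta}{\log B}\ \longrightarrow\ \frac{(\xi-2\alpha-3\sigma)(1-\zeta-2\sigma)(1-3\sigma)}{2\xi}\qquad(n\to\infty).$$

As $\sigma\to0$, the right-hand side tends to

$$\frac12\Big(1-\frac{2\alpha}\xi\Big)\Big(1-\frac\xi{1-\alpha}\Big)=\kappa(\alpha).$$

It remains only to choose $\sigma$ small enough. □

**Corollary 1** *Fix $\eta>0$. For the weights and capacities of Theorem 3, w.h.p. the least size of a $(1/n)$-relaxation, and hence the size of $KP(a,b)$, is:*

(i) *at least $b^{1/2-\eta}$, if $\log R=n^{o(1)}$;*

(ii) *at least $b^{\Omega(1)}$, if $\log R\le n^{1/3-\eta}$;*

(iii) *at least $\exp(n^{1/3-\eta})$, if $\log R\ge n^{1/3}$.*

*Proof* We have $b\le nR=R^{1+o(1)}$. Take $\alpha$ close to 0 for (i), and close to $1/3$ for (ii) and (iii). □

For these capacities, the picture is thus as follows. If $R$ is polynomial, dynamic programming gives a formulation of polynomial size. If $R$ is superpolynomial, w.h.p. no such formulation exists.

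## 7 On separation from the polytope itself

Suppose that $\max_ja_j\le b$, as is the case in Theorem 2 and w.h.p. in Theorem 3. The exact separation method of [7,16] is based on maximising $v^Tx^*$, where $x^*$ is the point to be separated, over

$$A(a,b)=\{v\in\mathbb R^n_+: v^Tx\le1\text{ for all }x\in KP(a,b)\}.$$

One might hope to avoid row generation by rewriting this LP with auxiliary variables. The following standard duality argument, due to Martin [20], shows that our bounds apply to any such reformulation.

**Proposition 2** *The sizes of $A(a,b)$ and $KP(a,b)$ differ by at most $n+1$.*

*Proof* Since $KP(a,b)$ is down-monotone, it consists of the points $x\ge0$ for which $\max\{v^Tx:v\in A(a,b)\}\le1$. Suppose that $A(a,b)$ has size $s$. By LP duality, this last condition holds exactly when there is a dual solution of value at most 1. The resulting system is linear in $x$ and the dual variables. Its inequalities are $s$ sign constraints, one bound on the value, and $x\ge0$. The same argument applies with the two polytopes exchanged. □

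The separation LP can therefore be written with $O(nb)$ inequalities, and the lower bounds of Theorem 2, Theorem 3 and Corollary 1 hold for it after subtracting $n+1$. This loss is absorbed by an arbitrarily small change in the exponents.

## 8 Concluding remarks

We have shown that, among LPs for a 0-1 knapsack polytope or its separation problem, those obtained from dynamic programming have the optimal worst-case exponent of $b$. For random weights with $n^{\omega(1)}\le R\le\exp(n^{1/3-\eta})$, and capacities as in Theorem 3, they are w.h.p. optimal up to a polynomial. Settling for a fraction $1/n$ of the gap does not change either conclusion.

The scope of these results should be kept in mind. They concern formulations that are fixed before the profit vector, or the point to be separated, is known. They do not bound the running time of algorithms that generate rows adaptively. Moreover, the hard profit vectors are strongly correlated with the weights, since each profit is $a_j-\lambda$, $a_j$ or $a_j+\lambda$. Small relaxations may still work well for other profits.

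Three questions remain open. First, for random weights with $n^{\omega(1)}\le R\le\exp(n^{o(1)})$, we have only placed the exponent of $b$ between $1/2$ and 1. Our proof loses a factor of two because condition (B) must hold up to size $t+d>2t$. Second, we do not know whether random weights with $\Theta(n)$ bits force size $2^{\Omega(n)}$. Third, it would be interesting to know whether semidefinite formulations obey the same bounds.
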